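# Why Does Attention Capacity Shrink? A Short Proof with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2023) explain the difficulty of deepening graph transformers by bounding attention capacity with a product of layerwise coefficients, each almost surely less than one. We give a short, elementary proof of this theorem. The bound is obtained one row at a time, and the almost-sure statement follows from the monotonicity of a single softmax column. The proof also corrects the constant. For $n$ nodes and $m$ substructures we obtain $\sqrt{2n}$ in place of the published $\sqrt{2m}$. This is at least as strong when $m\ge n$. When $2\le m<n$, the published constant is false and ours is optimal.

## 1 Introduction

A graph transformer can single out a substructure by concentrating attention on its nodes. This is useful only if different substructures produce different outputs. Zhao et al. (2023) call the largest such difference the *attention capacity*. Their main theorem (their Theorem 1) bounds the capacity at layer $l$ by a multiple of $\alpha_1\cdots\alpha_{l-1}$ and states that each $\alpha_i<1$ with probability one.

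Their argument estimates a matrix of mixing coefficients by interpolating between induced norms, and then follows the centered representation through the layers. For strictness it considers cancellation against the bias, and then doubly stochastic attention. Both events are asserted to have probability zero, without a proof or a specified distribution.

We keep the centered representation and simplify the rest. Each row of an attention matrix is chosen separately, so the capacity estimate needs only the distance between two probability vectors. The equality $\alpha_i=1$ is one linear equation that determines the column sums of the attention matrix. Shifting all queries together strictly increases one of those sums, so the equation almost never holds.

This paper contributes the following.

- We prove the capacity theorem in three short steps, with the original coefficients $\alpha_i$. The only tool beyond basic linear algebra is Fubini's theorem. One further inequality covers fully-connected layers.
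- We show that our two changes to the printed inequality are necessary. The constant must be $\sqrt{2n}$ when $2\le m<n$, and the error in the hypothesis of approximate norm preservation must appear in the bound.

## 2 Related Work

**Attention capacity** The definition of capacity, the coefficients $\alpha_i$, the reduction to the centered representation, and the connection between $\alpha_i=1$ and column sums are due to Zhao et al. (2023). The capacity bottleneck is still invoked in work on deep graph transformers (Miglior et al., 2026), but we know of no other proof of the theorem. Their comparison of local and global attention is a separate statement that we do not treat.

**Over-smoothing** Measuring collapse by the distance to an invariant subspace is a standard method for graph networks (Oono & Suzuki, 2020) and transformers (Dong et al., 2021; Shi et al., 2022). Our estimate for fully-connected layers condenses the corresponding estimates of Shi et al. Yu & Zhang (2023) study expected rates of collapse at initialization. In their terminology, the quantity $\alpha_i^2$ is the *token diversity* of the matrix $Y$ in our proof.

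**Generic parameters** Proving that a set is null by intersecting it with parallel lines is a classical device, and so is the monotonicity of exponential tilting. We combine the two by shifting the queries.

## 3 Preliminary

We write $|\cdot|_F$ for the Frobenius norm and $|\cdot|_2$ for the Euclidean or spectral norm. The matrices
$$P=I-\tfrac1n\mathbf 1\mathbf 1^T,\qquad P_m=I-\tfrac1m\mathbf 1\mathbf 1^T$$
are the orthogonal projections onto the zero-sum vectors of $\mathbb R^n$ and $\mathbb R^m$.

### 3.1 Graph and Substructure

Consider a graph with $n\ge2$ nodes and $m$ chosen substructures. Substructure $a$ has an attention pattern $e_a\in\mathbb R^n$, which is a probability vector supported on its nodes. Put $E=(e_1,\dots,e_m)$, so that $\mathbf 1^TE=\mathbf 1^T$.

### 3.2 Transformer

We use the model of Zhao et al., abbreviating their $W_i^{VO}$ and $b_i^N$ to $W_i$ and $b_i$. Layer $i$ receives $H_i\in\mathbb R^{n\times d}$ and computes the row-wise softmax
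$$A_i=\operatorname{softmax}\Big(\frac{H_iW_i^Q(H_iW_i^K)^T}{\sqrt{d_k}}+B_i\Big).$$
Here $W_i^Q,W_i^K\in\mathbb R^{d\times d_k}$, and $B_i$ is any real matrix of positional terms. Note that $A_i\mathbf 1=\mathbf 1$. With this attention matrix held fixed, the attention module is the affine map
$$T_i(X)=(X+A_iXW_i-\mathbf 1b_i^T)D_i .$$
Normalization is represented in this model by the vector $b_i$ and the diagonal matrix $D_i$, which we treat as parameters.

Two phrases in the original theorem need a precise meaning.

**Norm preservation** The original hypothesis is that the module approximately preserves the Frobenius norm. The original proof uses it only to replace
$$\lambda_i=\frac{|T_i(PH_i)|_F}{|PH_i|_F}$$
by $1$. We keep $\lambda_i$ in the bound, which covers every tolerance at once.

**Probability one** We assume that $(W_i^Q,W_i^K)$ has a density conditionally on $H_i,W_i,b_i,D_i,B_i$. This holds for independent Gaussian or uniform initialization of the query and key weights. It also holds whenever all parameters have a joint density. The other parameters need not be random, and in particular $b_i=0$ is allowed. Saying that a conclusion holds with probability one under a rank condition means that the event where the condition holds and the conclusion fails is null.

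## 4 Theoretical Results

### 4.1 Definition of Attention Capacity

Call an $n\times n$ matrix *admissible* if each of its rows has the form $(Ec)^T$ for some probability vector $c\in\mathbb R^m$.

**Definition 1** (Zhao et al., 2023). The attention capacity at layer $l$ is
$$F_{H_l}=\max_{A,A'\text{ admissible}}|(A-A')H_lW_l|_F .$$

### 4.2 Attention Capacity and Depth

**Theorem 1** (Stacked attention modules). *Let $H_{i+1}=T_i(H_i)$, and suppose that $H_iW_iD_i$ has full row rank for every $i\le l$. For $i<l$ put*
$$\alpha_i=\frac{|(PH_i+PA_iH_iW_i)D_i|_F}{|(PH_i+A_iPH_iW_i-\mathbf 1b_i^T)D_i|_F}.$$
*Then*
$$F_{H_l}\le\sqrt{2n}\,\Big(\prod_{i=1}^{l-1}\alpha_i\lambda_i\Big)\,|P_mE^T|_2\,|W_l|_2\,|PH_1|_F. \tag{1}$$
*Moreover, $\alpha_i\le1$ always, and $\alpha_i<1$ with probability one.*

Appendix A.1 gives the proof. If $\lambda_i\le1$, the factors $\lambda_i$ can be deleted, leaving the published inequality with $\sqrt{2n}$ in place of $\sqrt{2m}$. If $\lambda_i\le1+\varepsilon$, deleting them costs a factor $(1+\varepsilon)^{l-1}$.

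A complete transformer layer then applies to each row $x$ the map
$$f_i(x)=\big(x+\operatorname{ReLU}(xW_i^{F_1}+{b_i^{F_1}}^T)W_i^{F_2}+{b_i^{F_2}}^T-{b_i^{N_2}}^T\big)D_i'.$$
The next statement is the corresponding form of Theorem 2 of Zhao et al.

**Theorem 2** (Stacked transformer layers). *If instead $H_{i+1}=f_i(T_i(H_i))$, then Theorem 1 holds with $\alpha_i\lambda_i$ in (1) replaced by $\alpha_i\lambda_i\gamma_i$, where $\gamma_i=|D_i'|_2(1+|W_i^{F_1}|_2|W_i^{F_2}|_2)$.*

Appendix A.2 gives the proof.

### 4.3 Sharpness of the Bound

One family of examples accounts for both differences from the printed statement.

**Theorem 3** (Sharpness). *Fix $2\le m\le n$, $l\ge1$ and $\rho>0$. There are instances of Theorem 1, indexed by small $\delta>0$ and with arbitrary query and key weights, such that as $\delta\to0$,*
$$\frac{|T_i(X)|_F}{|X|_F}\to\rho
\qquad\text{and}\qquad
\frac{F_{H_l}}{\big(\prod_{i<l}\alpha_i\big)|P_mE^T|_2|W_l|_2|PH_1|_F}\to\sqrt{2n}\,\rho^{\,l-1}.$$
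*The limits are uniform in $X\ne0$ and in the query and key weights.*

Appendix A.3 gives the proof. With $\rho=1$, norms are preserved to any desired accuracy, yet no constant below $\sqrt{2n}$ works. The printed constant therefore fails whenever $2\le m<n$. With $\rho$ slightly above $1$, the example shows that the factors $\lambda_i$ cannot be omitted when they are only close to $1$.

The incorrect constant comes from the original estimate $|C_1-C_2|_2\le\sqrt{2m}$ for column-stochastic $m\times n$ matrices. If every column of $C_1-C_2$ is $(1,-1,0,\dots,0)^T$, this norm is $\sqrt{2n}$. Correcting the constant does not change how the bound depends on depth.

## 5 Conclusions

The attention capacity theorem follows from three facts: attention preserves matrices with equal rows, two probability vectors are at most $\sqrt2$ apart, and a common shift of the queries strictly increases a column of the softmax. These give the bound with the sharp constant and a complete proof that every $\alpha_i$ is almost surely less than one.

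## A Proof of Theorems

### A.1 Proof of Theorem 1

The rank condition makes the rows of each $H_i$ independent, so $PH_i\neq0$.

**Step 1: one layer.** Put $Y=T_i(PH_i)$. Since $PH_i-H_i$ has equal rows and $A_i\mathbf 1=\mathbf 1$, the matrix $Y-T_i(H_i)$ has equal rows too. Hence $PY=PT_i(H_i)=(PH_i+PA_iH_iW_i)D_i$. This is the nonzero matrix $PH_{i+1}$, so $Y\ne0$ and
$$\alpha_i=\frac{|PY|_F}{|Y|_F}\le1,\qquad |PT_i(H_i)|_F=\alpha_i\lambda_i|PH_i|_F. \tag{2}$$

**Step 2: one row.** For admissible $A,A'$, each row of $A-A'$ is $u^TE^T$, where $u=c-c'$ is a difference of probability vectors. Thus $|u|_2^2\le|c|_2^2+|c'|_2^2\le2$. Both $u$ and $Eu$ sum to zero, so $u^TE^T=u^TP_mE^TP$. Each of the $n$ rows of $(A-A')H_lW_l$ therefore has length at most
$$\sqrt2\,|P_mE^T|_2\,|PH_l|_F\,|W_l|_2 .$$
Summing the squares and iterating (2) gives (1).

**Step 3: one column.** Condition on $H_i,W_i,b_i,D_i,B_i$ and drop the index $i$. By (2), $\alpha=1$ exactly when $\mathbf 1^TY=0$. Since $\mathbf 1^TAP=\mathbf 1^TA-\mathbf 1^T$, this reads
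$$(\mathbf 1^TA-\mathbf 1^T)\,HWD=n\,b^TD. \tag{3}$$
As $HWD$ has full row rank, at most one vector of column sums $\mathbf 1^TA$ satisfies (3).

Let $k$ be the first column of $HW^K/\sqrt{d_k}$. Since $PH\ne0$, the vector $k$ is nonconstant for all $W^K$ outside a proper subspace. Fix such a $W^K$, and let $k_s$ be a largest entry of $k$. By full row rank, choose $v$ with $Hv=\mathbf 1$. Adding $tv$ to the first column of $W^Q$ changes the matrix of logits from $S$ to $S+t\mathbf 1k^T$, so
$$A_{rs}(t)=\Big(\sum_{j=1}^n e^{S_{rj}-S_{rs}-t(k_s-k_j)}\Big)^{-1}.$$
This is strictly increasing in $t$ for every $r$, and hence so is the sum of column $s$. Each line in this direction thus contains at most one $W^Q$ satisfying (3). By Fubini's theorem, the closed set of pairs $(W^Q,W^K)$ satisfying (3) is Lebesgue-null, so it has probability zero. ∎

### A.2 Proof of Theorem 2

The row map $f_i$ is $\gamma_i$-Lipschitz because ReLU is $1$-Lipschitz. If $\bar x$ is the mean row of $X$, then
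$$|Pf_i(X)|_F=|P(f_i(X)-\mathbf 1f_i(\bar x))|_F\le\gamma_i|X-\mathbf 1\bar x|_F=\gamma_i|PX|_F .$$
Taking $X=T_i(H_i)$ gives $0<|PH_{i+1}|_F\le\gamma_i|PT_i(H_i)|_F$. In particular $PT_i(H_i)\ne0$, so (2) holds as before, and $|PH_{i+1}|_F\le\alpha_i\lambda_i\gamma_i|PH_i|_F$. Use this recursion in Step 2. Step 3 is unchanged. ∎

### A.3 Proof of Theorem 3

Take single-node substructures, so that $e_1,\dots,e_m$ are coordinate vectors and $|P_mE^T|_2=1$. Let $d=d_k=n$, $z=(e_1-e_2)/\sqrt2$ and $0<\delta<1/\sqrt n$. Set
$$H_1=zz^T+\delta I,\qquad W_i=\delta I,\qquad b_i=0,\qquad D_i=\rho I .$$
Then $T_i(X)=\rho(I+\delta A_i)X$. Every row-stochastic matrix satisfies $|A_i|_2\le|A_i|_F\le\sqrt n$. Hence every $H_iW_iD_i$ is invertible, and $|T_i(X)|_F/|X|_F$ lies within $\rho\delta\sqrt n$ of $\rho$.

As $\delta\to0$, we have $H_i\to\rho^{i-1}zz^T$ uniformly in the attention matrices. Since $Pz=z$, it follows that $|PH_i|_F\to\rho^{i-1}$. Also $\lambda_i\to\rho$, so (2) gives $\alpha_i\to1$. The admissible matrices $\mathbf 1e_1^T$ and $\mathbf 1e_2^T$ show that
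$$\frac{F_{H_l}}{|W_l|_2}\ge\sqrt{2n}\,|z^TH_l|_2\longrightarrow\sqrt{2n}\,\rho^{\,l-1}.$$
Inequality (1) supplies the matching upper limit. ∎
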